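\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\lam}{\underline\lambda}
\newcommand{\kE}{\kappa_{\mathcal E}}
\newcommand{\kt}{\kappa_\theta}
\let\hat\widehat
\let\tilde\widetilde

\begin{document}
\title{Efficient Inference on the Optimal Assortment in Multinomial Logit Models under a Sharp Sample Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
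\maketitle

\begin{abstract}
We study tests of structural properties of the revenue-maximizing assortment in the multinomial logit (MNL) model, based on $L$ historical choices among $n$ products. Shen, Chen, Fang and Lu proved that a bootstrap test is valid when $\lam L\gg \kE^7n^3\log^3n$, where $\lam$ and $\kE$ are the spectral gap and the condition number of the comparison graph. We give a procedure that needs only $\lam L\to\infty$ and $\lam L\ge C\log\min\{n,\kE\}$, with no condition on the revenues. When the full catalog is displayed, the requirement drops from $L\gg n^4\log^3n$ to $L\gg n$. The procedure has no tuning parameter and no multiplicity correction, and each end of its confidence interval attains the asymptotic power envelope, including the constant. The logarithm is necessary: below a constant multiple of it, there are designs on which no valid test comes within a polynomial factor of the efficient detection threshold. The scores are estimated by ratios of permanents, and our main tool is a dimension-free expansion of this estimator for arbitrary offer sets and preference scores.
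\end{abstract}

\section{Introduction}

A retailer with $n$ products has to decide which of them to display. In the multinomial logit (MNL) model \citep{mcfadden}, product $j$ has a preference score $u_j>0$, and a customer who sees the set $S$ buys $j\in S$ with probability $u_j/(1+\sum_{i\in S}u_i)$. Given revenues $r_1\ge\dots\ge r_n>0$, the retailer wants to maximize
\[
r(S)=\frac{\sum_{j\in S}r_ju_j}{1+\sum_{j\in S}u_j}.
\]
The smallest maximizer has the form $S^*=\{1,\dots,K^*\}$ \citep{talluri}. The scores have to be learned from past choices, so every conclusion about $S^*$ carries sampling error.

\citet{shen} introduced the problem of testing whether $S^*$ has a given property. The following are two of their examples.

\smallskip
$\bullet$ \textbf{Example 1.} The null hypothesis is that a given product $k$ lies outside $S^*$.

$\bullet$ \textbf{Example 2.} The null hypothesis is that a given category supplies more than a given fraction of $S^*$.
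\smallskip

They answer all such questions with one confidence interval for $K^*$. It is built from a debiased penalized likelihood estimator and a multiplier bootstrap for the maximum of $n$ statistics. Their main theorem (Theorem~4 there) shows that the interval is asymptotically valid if the scores have bounded ratios and
\begin{equation}\label{eq:old}
r_1/r_n\lesssim\sqrt n,\qquad \lam L\gg\kE^7\,n^3\log^3n .
\end{equation}
Here $L$ is the number of customers, and $\lam$ and $\kE$ are the spectral gap and condition number of a weighted comparison graph. The product $\lam L$ plays the role of the number of sales per product. Thus \eqref{eq:old} asks that each product be sold more than $n^3$ times, even for the best designs.

This leaves two questions. How much data is really needed? And how accurate can a valid interval for $K^*$ be? The questions have to be answered together, since the useless interval $[1,n]$ is always valid.

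\subsection{Major Contributions}

First, we construct an interval for which \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
\lam L\to\infty,\qquad \lam L\ge C\log\min\{n,\kE\},
\end{equation}
where $C$ depends only on the bound on the score ratios (Corollary~\ref{cor:spectral}). For well-conditioned designs, $\lam L$ may diverge arbitrarily slowly, whatever the number of products. This is a special case of Theorem~\ref{thm:valid}, a finite-sample result that assumes neither a spectral gap nor bounded score ratios.

Second, we show that the interval is efficient. Each endpoint is asymptotically uniformly most accurate, and the test of Example~1 is asymptotically most powerful (Theorem~\ref{thm:power}). In particular, the factor $\sqrt{\log n}$ in the signal strength condition of \citet[Theorem~5]{shen} can be replaced by any diverging factor.

Third, we show that the logarithmic condition in \eqref{eq:new} is sharp up to its constant. There are designs with $\lam L\asymp\log n\asymp\log\kE$ on which no procedure is both valid and efficient (Theorem~\ref{thm:lower}).

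\subsection{Literature Review}

The closest work is \citet{shen}. We take from it the testing problem, the observational model and the reduction to an interval for $K^*$. We know of no later result that weakens \eqref{eq:old}. Our estimator and calibration differ from theirs, and we make no claim about their procedure outside \eqref{eq:old}.

\citet{zuo} study experimental design and inference for prespecified revenue contrasts with a fixed catalog, and \citet{lee} study identification of the best assortment. \citet{hanzhong} show that coverage of individual products governs the regret of offline assortment learning. Our assumption is also stated product by product. Locating $S^*$ through the optimal revenue alone is an idea used in online learning by \citet{wang}, and we invert a pivot for this revenue in the manner of \citet{fieller}.

Asymptotic normality of likelihood estimators is known for pairwise comparisons \citep{gao} and for multiway comparisons \citep{fan,hanxu}. For pairwise comparisons on general graphs, \citet{hanluo} assume that the unnormalized spectral gap is $\omega(\log^2n)$, together with a balancing condition. These results concern individual scores or their differences. Our target depends on a sum of many scores, in which the biases of likelihood estimators accumulate (Remark~\ref{rmk:mle}). Bias reduction for high-dimensional functionals is studied in other models by \citet{kolt} and \citet{lin}.

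Several of our tools are classical. Ratios of coefficients are the standard unbiased estimators for power series distributions \citep{roy}, and \citet{portnoy} proved the efficiency of minimum variance unbiased estimators in fixed dimension. Our contribution here is an expansion that is free of the dimension. Its proof uses decoupling by a random partition \citep{delapena} and a level-set bound for an electrical flow. Related level-set arguments appear in \citet{kelner} and \citet{hanluo}. The power envelope follows Le Cam's theory \citep{vdv}. The impossibility result uses priors with matching moments, as in \citet{lepski} and, for binomial data, \citet{tian}.

\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:setup} states the problem. Section~\ref{sec:method} presents the procedure and its guarantees. Section~\ref{sec:designs} specializes them to concrete designs, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Materials.

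\medskip
\noindent\textbf{Notations.} Let $[n]=\{1,\dots,n\}$ and $[n]_+=[n]\cup\{0\}$, with $n\ge2$. We write $e_j$ for the standard basis vectors, $a\circ u$ for the entrywise product, and $y_+$, $y_-$ for the positive and negative parts of $y$. Inequalities between vectors are entrywise. The coefficient of $x^w=\prod_jx_j^{w_j}$ in a polynomial $F$ is $[x^w]F$, which is zero if $w$ has a negative entry. The variable $\cN$ is standard normal, $\Phi$ is its distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. From now on $C$ denotes an absolute constant that may change between occurrences.

\section{Problem Setup}\label{sec:setup}

\subsection{Multinomial Logit Choice Model}

The index $0$ stands for leaving without a purchase, with $u_0=1$ and $r_0=0$. The revenues are known, and $u=(u_1,\dots,u_n)\in(0,\infty)^n$ is unknown. For $t>0$ define
\[
a(t)=\big((r_j/t-1)_+\big)_{j\in[n]},\qquad \psi(t)=a(t)^\top u .
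\]
The function $\psi$ is continuous and decreases strictly from $\infty$ to $0$ on $(0,r_1]$. Since $r(S)\ge t$ if and only if $\sum_{j\in S}(r_j/t-1)u_j\ge1$, we have the following known description of the optimum.

\begin{proposition}[\citealp{talluri}]\label{prop:tvr}
The optimal revenue $R^*=\max_Sr(S)$ is the unique root of $\psi(t)=1$, and the smallest optimal assortment is $S^*=\{j:r_j>R^*\}=[K^*]$. Hence $k\le K^*$ if and only if $\psi(r_k)<1$.
\end{proposition}

The marginal revenue gaps of \citet{shen} are $\Delta_k=r_k\{\psi(r_k)-1\}$.

\subsection{Inference on the Optimal Offer Set}

By Proposition~\ref{prop:tvr}, every hypothesis about $S^*$ can be written as
\[
\mathrm H_0:K^*\in\cK_0\qquad\text{versus}\qquad \mathrm H_1:K^*\notin\cK_0
\]
for a known property set $\cK_0\subseteq[n]$. We reject $\mathrm H_0$ when a confidence interval for $K^*$ misses $\cK_0$. We call a property \emph{monotone} if $\cK_0$ is $\{1,\dots,k-1\}$ or $\{k,\dots,n\}$, as in Example~1. A monotone property needs only a one-sided confidence bound.

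\section{Method}\label{sec:method}

\subsection{Observed Data and Latent Score Estimation}

Customer $\ell\in[L]$ sees a nonempty set $S_\ell\subseteq[n]$ and chooses $Y_\ell\in S_\ell\cup\{0\}$. The offer sets are fixed or conditioned on, and they may repeat. The choices are independent, with
\[
p_{\ell j}:=\PP(Y_\ell=j)=\frac{u_j\,\II\{j\in S_\ell\cup\{0\}\}}{1+\sum_{i\in S_\ell}u_i}.
\]
Let $W_j$ be the number of sales of product $j$, and $W=(W_1,\dots,W_n)$. Let $N_j$ be the number of customers who saw $j$ and bought nothing. Define
\[
m_j=\EE N_j=\sum_{\ell:\,j\in S_\ell}p_{\ell0},\qquad m=\min_{j\in[n]}m_j,\qquad m_0=\sum_{\ell}p_{\ell0},\qquad \kappa=\min\{n,\,m_0/m\}.
\]
Then $\EE W_j=u_jm_j$ and $m\le m_0\le L$.

\begin{assumption}\label{asp}
$m\ge\max\{4,\,16\log\kappa\}$.
\end{assumption}

Let $Z(w)$ count the choice sequences that produce the sales vector $w$:
\[
Z(w)=[x^w]\prod_{\ell=1}^L\Big(1+\sum_{j\in S_\ell}x_j\Big).
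\]
Then $\PP(W=w)=Z(w)\,u^w\prod_\ell p_{\ell0}$. We estimate the scores and their covariances by
\begin{equation}\label{eq:est}
\hat u_j=\frac{Z(W-e_j)}{Z(W)},\qquad
\hat\Sigma_{ij}=\hat u_i\hat u_j-\frac{Z(W-e_i-e_j)}{Z(W)},\qquad
\hat\sigma^2(a)=a^\top\hat\Sigma a .
\end{equation}
These are always defined, even when the maximum likelihood estimator (MLE) does not exist. Summing over $w$ gives $\EE\hat u_j=u_j\PP\{Z(W+e_j)>0\}$. This event contains $\{N_j\ge1\}$, so
\begin{equation}\label{eq:bias}
(1-e^{-m_j})\,u_j\le\EE\hat u_j\le u_j .
\end{equation}

\begin{lemma}\label{lem:mono}
For every realization of the data, $0\le\hat\Sigma_{ij}\le\hat u_i\hat u_j$ for all $i,j$. In particular, $0\le\hat\sigma^2(a)\le\hat\sigma^2(a')$ whenever $0\le a\le a'$.
\end{lemma}

\subsection{Efficient Expansion without Debiasing}

The Fisher information for $(\log u_j)_{j\in[n]}$ is $H=\sum_\ell\{\operatorname{diag}(p_\ell)-p_\ell p_\ell^\top\}$, where $p_\ell=(p_{\ell j})_{j\in[n]}$. It is positive definite when every product is offered. The Cram\'er--Rao bound for $a^\top u$ and the corresponding linear statistic are
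\[
\sigma^2(a)=(a\circ u)^\top H^{-1}(a\circ u),\qquad T_a=(a\circ u)^\top H^{-1}(W-\EE W).
\]
Thus $\sigma(\cdot)$ is a norm, and $T_a$ has mean zero and variance $\sigma^2(a)$.

\begin{lemma}\label{lem:var}
For every $a\ge0$,
\[
\sum_j\frac{a_j^2u_j}{m_j}+\frac{(a^\top u)^2}{m_0}\ \le\ \sigma^2(a)\ \le\ \sum_j\frac{a_j^2u_j}{m_j}+\frac{(a^\top u)^2}{m}.
\]
\end{lemma}

Lemmas~\ref{lem:mono} and~\ref{lem:var} are proved in Section~\ref{ec:lemmas}. For nonzero $a\ge0$, set
\[
\eta(a)=\frac1{\sqrt m}+\max_j\frac{a_j}{m_j\,\sigma(a)} .
\]
We will see that one customer contributes at most $\eta(a)$ standard deviations to $T_a$.

\begin{theorem}[Expansion]\label{thm:exp}
Under Assumption~\ref{asp}, for every nonzero $a\ge0$,
\[
\EE\big|a^\top(\hat u-u)-T_a\big|\le\frac{C\sigma(a)}{\sqrt m},\qquad
\EE\left|\frac{\hat\sigma^2(a)}{\sigma^2(a)}-1\right|^{1/2}\le C\eta(a)^{1/2}.
\]
\end{theorem}

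The proof is in Section~\ref{ec:exp}. The remainder is small relative to $\sigma(a)$ itself, which can be far smaller than the error of any single score. The theorem does not require the individual scores to be estimated consistently.

\begin{remark}\label{rmk:mle}
The MLE has no such expansion. Offer each singleton to $L_0$ customers, and take $u_j=1$ and $a_j=1/n$. Then $\sigma(a)=2/\sqrt{nL_0}$ and $\hat u_j=W_j/(N_j+1)$, whereas the MLE is $W_j/N_j\ge(1+1/L_0)\hat u_j$. If $32\log n\le L_0\ll n$, Theorem~\ref{thm:exp} shows that the plug-in MLE overshoots $a^\top u$ by at least $(1/2-o_P(1))\sqrt{n/L_0}$ standard errors.
\end{remark}

\subsection{Hypothesis Testing for $S^*$}

Put $\hat\psi(t)=a(t)^\top\hat u$, which is nonincreasing in $t$. If $W\ne0$, then $\hat u\ne0$ and $\hat\psi(t)=1$ has a unique root $\hat R$. We use the single standard error $\hat s=\hat\sigma(a(\hat R))$ for all products, with $\hat s=0$ if $W=0$. For $z\in\RR$, define
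\[
\hat K(z)=\#\{k\in[n]:\hat\psi(r_k)<1+z\hat s\}.
\]
When $1+z\hat s>0$, this is the optimal cutoff for the scores $\hat u$ after the no-purchase score is changed to $1+z\hat s$.

\begin{algorithm}[ht]
\caption{Confidence interval for $K^*$ and test of $\cK_0$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\hat u$ and $\hat\Sigma$ from \eqref{eq:est}.
\STATE Compute the plug-in optimal revenue $\hat R$ and the standard error $\hat s$.
\STATE Output $\hat K_L=\hat K(-z_{\alpha/2})$ and $\hat K_U=\hat K(z_{\alpha/2})$. Reject $\mathrm H_0$ if $[\hat K_L,\hat K_U]\cap\cK_0=\varnothing$.
\end{algorithmic}
\end{algorithm}

The guarantees are stated in terms of
\[
\sigma_*=\sigma(a(R^*)),\qquad \eta_*=\eta(a(R^*)),\qquad d(t)=\frac{\psi(t)-1}{\sigma_*},\qquad d_k=d(r_k)=\frac{\Delta_k}{r_k\sigma_*}.
\]
The lower bound in Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:eta}
\eta_*\le\frac1{\sqrt m}+\min\left\{\max_{j\le K^*}\frac1{\sqrt{\EE W_j}},\ \ \frac{r_1}{R^*}\cdot\frac{\sqrt{m_0}}{m}\right\}.
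\end{equation}

\begin{theorem}[Validity of Test]\label{thm:valid}
Under Assumption~\ref{asp}, for all $t>0$ and $z\in\RR$,
\begin{equation}\label{eq:master}
\big|\PP\{\hat\psi(t)<1+z\hat s\}-\Phi(z-d(t))\big|\le C(1+|z|)\,\eta_*^{1/3}.
\end{equation}
Consequently, the following hold for every $\alpha\in(0,1)$, with $\varepsilon_\alpha=C(1+z_{\alpha/2})\eta_*^{1/3}$.
\begin{enumerate}
\item $\PP(\hat K_L\le K^*\le\hat K_U)\ge1-\alpha-\varepsilon_\alpha$. For every property set, the Type I error of Algorithm~\ref{alg} is at most $\alpha+\varepsilon_\alpha$.
\item The interval $\{t>0:-z_{\alpha/2}\hat s\le\hat\psi(t)-1<z_{\alpha/2}\hat s\}$ contains $R^*$ with probability within $\varepsilon_\alpha$ of $1-\alpha$.
\end{enumerate}
\end{theorem}

No separation between $R^*$ and the revenues $r_k$ is assumed. We outline the argument here and give it in full in Section~\ref{ec:valid}.

\begin{proof}[Proof Sketch]
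\textbf{Step 1.} We show that $\sigma(a(t)-a(R^*))\le\sqrt2\,\eta_*\sigma_*|d(t)|$. Hence all thresholds that are statistically close to $R^*$ share one noise term, and no correction for multiplicity is needed.

\textbf{Step 2.} We trap $\hat R$ between two deterministic thresholds. Lemma~\ref{lem:mono} then traps $\hat s$ between two standard errors, and Theorem~\ref{thm:exp} shows that both are close to $\sigma_*$.

\textbf{Step 3.} We apply the Berry--Esseen theorem to the common noise term.
\end{proof}

To discuss optimality, consider a sequence of instances, in which $n$, $L$, the offer sets, the revenues and the scores may all vary. Let $h^*=H^{-1}(a(R^*)\circ u)$. For $\tau\in\RR$, let $\PP_\tau$ and $K^*_\tau$ be the law of the data and the optimal cutoff under the scores $u_j\exp(\tau h^*_j/\sigma_*)$. A possibly randomized lower bound $\tilde K_L$ is \emph{locally valid at level $\alpha$} if
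\[
\limsup\PP_\tau(\tilde K_L>K^*_\tau)\le\alpha\qquad\text{for every fixed }\tau.
\]
For an upper bound we use the event $\{\tilde K_U<K^*_\tau\}$. This is a weak requirement, because the perturbation changes each $\log u_j$ by at most $|\tau|\eta_*$ (Lemma~\ref{lem:pot}).

\begin{theorem}[Power of Test]\label{thm:power}
Suppose that Assumption~\ref{asp} holds.
\begin{enumerate}
\item Let $K^*\notin\cK_0$, and let $k_-$ and $k_+$ be the nearest elements of $\cK_0$ below and above $K^*$. Algorithm~\ref{alg} rejects with probability at least
\[
1-\Phi\big(z_{\alpha/2}-|d_{k_-+1}|\big)-\Phi\big(z_{\alpha/2}-|d_{k_+}|\big)-\varepsilon_\alpha ,
\]
where a term is omitted if its index does not exist.
\item Along any sequence with $\eta_*\to0$, the bounds $\hat K(-z_\alpha)$ and $\hat K(z_\alpha)$ are locally valid at level $\alpha$. If $\tilde K_L$ and $\tilde K_U$ are any other such bounds, then, uniformly in $k$,
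\begin{align*}
\PP(\tilde K_L\ge k)&\le\Phi(|d_k|-z_\alpha)+o(1)=\PP\{\hat K(-z_\alpha)\ge k\}+o(1),&&1\le k\le K^*,\\
\PP(\tilde K_U<k)&\le\Phi(|d_k|-z_\alpha)+o(1)=\PP\{\hat K(z_\alpha)<k\}+o(1),&&K^*<k\le n.
\end{align*}
In particular, for every monotone property, the test based on $\hat K(-z_\alpha)$ or $\hat K(z_\alpha)$ is asymptotically most powerful among tests whose asymptotic level is at most $\alpha$ under each $\PP_\tau$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ec:power}. We now translate both theorems into the parameters of \citet{shen}. With $s_\ell=|S_\ell|+1$, their Laplacian is
\[
\mathbf L=\frac1L\sum_{\ell}\frac1{s_\ell^2}\sum_{i<j,\ i,j\in S_\ell\cup\{0\}}(e_i-e_j)(e_i-e_j)^\top .
\]
Let $\lam$ and $\bar\lambda$ be its second smallest and largest eigenvalues, and let $\kE=\bar\lambda/\lam$. Put $\kt=\max_{i,j\in[n]_+}u_i/u_j$. For $K^*\notin\cK_0$, their signal strength is, up to a factor controlled by $\kt$,
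\[
\delta=\min_{k\in\{k_-+1,\,k_+\}}|\Delta_k|\Big\{\sum_{j=0}^{k-1}(r_j-r_k)^2\Big\}^{-1/2}.
\]

\begin{corollary}\label{cor:spectral}
Suppose that $\lam L\ge32\,\kt\log\min\{n,\,4\kt^2\kE\}$. Then Assumption~\ref{asp} holds and $\eta_*^2\le8\kt^2/(\lam L)$. Hence, for all revenues,
\[
\PP(\hat K_L\le K^*\le\hat K_U)\ge1-\alpha-C(1+z_{\alpha/2})\Big(\frac{\kt^2}{\lam L}\Big)^{1/6}.
\]
If also $\kt=O(1)$ and $\lam L\to\infty$, then Theorem~\ref{thm:power}(2) applies, and the power of Algorithm~\ref{alg} tends to one whenever $\delta\sqrt{\lam L}\to\infty$.
\end{corollary}

The proof is in Section~\ref{ec:cor}. Every sequence covered by \eqref{eq:old} eventually meets these conditions. For power, \citet{shen} require $\delta\sqrt{\lam L}$ to exceed a large multiple of $\sqrt{\log n}$.

\subsection{Sharpness of the Sample Size Condition}

The normal approximation of $T_{a(R^*)}$ needs only $\eta_*\to0$. One might therefore hope to drop the logarithm from Assumption~\ref{asp}. This is impossible for any procedure, even when the scores and revenues are known to be bounded.

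\begin{theorem}[Necessity]\label{thm:lower}
Offer each singleton to $L_0$ customers, where $L_0\to\infty$ and $L_0\le\frac15\log n$. For this design $\lam L=L_0/4$ and $\kE=n+1$. There are revenues in $[1,2]$ with the following property. Take any sequence of tests of $\mathrm H_0:n\notin S^*$ whose Type I error is at most $\alpha+o(1)$ uniformly over $u\in[1/2,2]^n$. Then there are scores $u\in[1/2,2]^n$ for which $\eta_*\to0$ and, for all large $n$,
\[
n\in S^*,\qquad |d_n|\ge n^{1/12},\qquad \PP(\text{\rm Reject }\mathrm H_0)\le\alpha+o(1).
\]
\end{theorem}

The proof is in Section~\ref{ec:lower}. For the same design and score range, $L_0\ge48\log n$ implies Assumption~\ref{asp} and $\eta_*\to0$. Our test then detects every alternative with $|d_n|\to\infty$. So a constant factor in the sample size separates exact efficiency from a polynomial loss.

\section{Results for Specific Designs}\label{sec:designs}

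\subsection{Sample Size Requirements}

Table~\ref{tab} compares \eqref{eq:old} with Corollary~\ref{cor:spectral}. The spectral quantities in its first two rows are from \citet[Lemma~1]{shen}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Offer sets, used equally often & $\lam\asymp$ & $\kE\asymp$ & Condition \eqref{eq:old} & This paper\\
\midrule
$[n]$ only & $1/n$ & $1$ & $L\gg n^4\log^3n$ & $L\gg n$\\
$[1],[2],\dots,[n]$ & $1/n^2$ & $n\log n$ & $L\gg n^{12}\log^{10}n$ & $L\ge C_\theta\, n^2\log n$\\
$\{1\},\{2\},\dots,\{n\}$ & $1/n$ & $n$ & $L\gg n^{11}\log^3n$ & $L\ge C_\theta\, n\log n$\\
\bottomrule
\end{tabular}
\caption{Sufficient sample sizes as $n\to\infty$ with $\kt=O(1)$. The constant $C_\theta$ depends only on the bound on $\kt$.}\label{tab}
\end{table}

Theorem~\ref{thm:valid} also covers catalogs of rarely sold products, where $\kt$ is unbounded. Suppose that $\sum_ju_j=O(1)$, that $r_1/R^*=O(1)$, and that each product is shown to at least a fixed fraction of the customers. Then $m\asymp m_0\asymp L$, and \eqref{eq:eta} gives $\eta_*=O(L^{-1/2})$. Efficient inference is thus possible as soon as $L\to\infty$, even if $L\ll n$ and most products have never been bought.

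\subsection{Computation}

For revenue-ordered offer sets, \eqref{eq:est} has a closed form. If $L_j$ customers see product $j$, then choosing the buyers of products $n,n-1,\dots,1$ in turn gives
\[
Z(w)=\prod_{j=1}^n\binom{L_j-\sum_{i>j}w_i}{w_j}\qquad\text{for }0\le w\le W.
\]
If any two offer sets are equal or disjoint, then $Z$ is a product of multinomial coefficients and $\hat u_j=W_j/(N_j+1)$. In general $Z(w)$ is a multiple of a permanent, and an approximation suffices.

\begin{proposition}\label{prop:comp}
For arbitrary offer sets, Algorithm~\ref{alg} has a randomized approximate version that runs in time polynomial in $n$ and $L$ and satisfies Theorems~\ref{thm:valid} and~\ref{thm:power}.
\end{proposition}

The proof is in Section~\ref{ec:comp}. This is a complexity guarantee only, and we have not evaluated the procedure numerically.

\section{Conclusion}\label{sec:conclusion}

Structural properties of the MNL optimum can be tested efficiently once each product has been sold and passed over a logarithmic number of times. For balanced designs, any diverging number is enough. In the worst case the logarithm is necessary. We have not optimized the constant in Assumption~\ref{asp} or the exponent in \eqref{eq:master}. Adaptive offer sets, capacity constraints and a faster algorithm for general designs are not treated here.

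\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{EC.\arabic{lemma}}
\begin{center}{\Large Supplementary Materials}\end{center}

For a given nonzero $a\ge0$ we write $\sigma=\sigma(a)$, $\eta=\eta(a)$ and $T=T_a$. We also set
\[
h=H^{-1}(a\circ u),\quad h_0=0,\quad c_\ell=\EE h_{Y_\ell},\quad \xi_\ell=h_{Y_\ell}-c_\ell,\quad \sigma_\ell^2=\EE\xi_\ell^2,\quad f_{\ell j}=p_{\ell j}(h_j-c_\ell).
\]
Then $T=\sum_\ell\xi_\ell$ and $\sigma^2=\sum_\ell\sigma_\ell^2=\sum_ja_ju_jh_j$. The definitions of $c_\ell$ and $h$ give
\begin{equation}\label{eq:flow}
\sum_{j\in[n]_+}f_{\ell j}=0,\qquad \sum_\ell f_{\ell j}=a_ju_j\quad(j\in[n]),\qquad \sum_\ell f_{\ell0}=-a^\top u .
\end{equation}
Thus $f$ is a flow from the products, through the customers, to the no-purchase option. Sums over $j$ run over $[n]$ unless stated otherwise.

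\section{Proof of Theorem~\ref{thm:exp}}\label{ec:exp}

We use three lemmas, which are proved in Section~\ref{ec:lemmas}.

\begin{lemma}\label{lem:pot}
We have $0\le h_j\le\eta\sigma$ for all $j$. Consequently $|\xi_\ell|\le\eta\sigma$ for all $\ell$, and $\sigma\le\eta\,a^\top u$.
\end{lemma}

\begin{lemma}\label{lem:l1}
If $m\ge4$, then $\sum_\ell\EE|\xi_\ell|\le34\,(m_0/m)\,a^\top u$.
\end{lemma}

For $A\subseteq[L]$, let $W^A$ and $N^A_j$ be the counts computed from the customers in $A$, and set
\[
X_j^A=\frac{W_j^A}{u_j(N_j^A+1)},\qquad q_j^A=\PP(N_j^A=0).
\]
With $x_0=1$, define the polynomials $P_\ell=\EE x_{Y_\ell}$, $P_A=\prod_{\ell\in A}P_\ell=\EE x^{W^A}$ and $P=P_{[L]}$. Assign each customer to one of four groups $A,B,A',B'$, uniformly and independently of each other and of the data. We write $\EE_\pi$ for the expectation over this partition and keep $\EE$ for the data. The partition is only a device of the proof.

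\begin{lemma}\label{lem:switch}
For every fixed $A$ and $j\in[n]$,
\begin{equation}\label{eq:switch}
(x_j-1)P_A=\EE\big[(X_j^A-1)\,x^{W^A}\big]+x_j\,\EE\big[\II\{N_j^A=0\}\,x^{W^A}\big].
\end{equation}
Moreover, $\EE_\pi(q_j^A)^2\le e^{-m/4}$, and for every $b\in\RR^n$,
\begin{equation}\label{eq:second}
\EE_\pi\EE\Big\{\sum_jb_j(X_j^A-1)\Big\}^2\le\frac{56}m\|b\|_1^2+\frac8m\sum_j\frac{b_j^2}{u_j}.
\end{equation}
\end{lemma}

\subsection*{Step I: Reduction to polynomials}

Let $\|F\|$ be the sum of the absolute values of the coefficients of a polynomial $F$. This norm is submultiplicative, and $\|P_A\|=1$. Define the random variable
\[
\langle F\rangle=\frac{[x^W]F}{[x^W]P}.
\]
It is linear in $F$. Since $[x^w]P=\PP(W=w)$, we have $\EE|\langle F\rangle|\le\|F\|$. For any function $X$ of the data,
\[
\big\langle\EE[Xx^W]\big\rangle=\EE[X\mid W],\qquad \big\|\EE[Xx^{W^A}]\big\|\le\EE|X| .
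\]
By \eqref{eq:flow},
\[
V_\ell:=\EE[\xi_\ell x_{Y_\ell}]=\sum_jf_{\ell j}(x_j-1),\qquad V:=\sum_\ell V_\ell=\sum_ja_ju_j(x_j-1).
\]
The formula for $\PP(W=w)$ gives $u_j\langle x_jP\rangle=\hat u_j$ and $u_iu_j\langle x_ix_jP\rangle=\hat u_i\hat u_j-\hat\Sigma_{ij}$. With $E_a=a^\top(\hat u-u)$, it follows that
\begin{equation}\label{eq:repr}
\langle VP\rangle=E_a,\qquad \langle V^2P\rangle=E_a^2-\hat\sigma^2(a).
\end{equation}
Let $U_\ell=V_\ell/P_\ell$ and $G_\ell=P_\ell-1=\sum_jp_{\ell j}(x_j-1)$. The proof rests on the identity $V_\ell=U_\ell+U_\ell G_\ell$. For disjoint $A$ and $B$, define the polynomials
\[
Q(B)=P_B\sum_{\ell\in B}U_\ell=\EE\Big[x^{W^B}\sum_{\ell\in B}\xi_\ell\Big],\qquad
D(A,B)=P_AP_B\sum_{\ell\in B}U_\ell G_\ell .
\]
Note that $\|Q(B)\|\le\sigma$.

\subsection*{Step II: Two norm bounds}

We claim that
\begin{equation}\label{eq:norms}
\EE_\pi\|D(A,B)\|^2\le C\sigma^2/m,\qquad \EE_\pi\|V_\ell P_A\|^2\le C\sigma_\ell^2/m .
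\end{equation}
For the first bound, write
\[
D(A,B)=\sum_j\EE\Big[x^{W^B}\sum_{\ell\in B}p_{\ell j}\xi_\ell\Big]\,(x_j-1)P_A .
\]
Substitute \eqref{eq:switch} and use the independence of the choices in $A$ and $B$. With $g_\ell=\sum_jp_{\ell j}(X_j^A-1)$, this gives
\begin{equation}\label{eq:D}
\|D(A,B)\|\le\EE\Big|\sum_{\ell\in B}\xi_\ell g_\ell\Big|+\sum_jq_j^A\,\EE\Big|\sum_{\ell\in B}p_{\ell j}\xi_\ell\Big| .
\end{equation}
The $g_\ell$ depend only on the choices in $A$, and the $\xi_\ell$, $\ell\in B$, are independent and centered. So the square of the first term is at most $\sum_{\ell\in[L]}\sigma_\ell^2\,\EE g_\ell^2$. We have $\sum_jp_{\ell j}\le1$ and $\sum_jp_{\ell j}^2/u_j=p_{\ell0}\sum_jp_{\ell j}\le1$. By \eqref{eq:second}, the first term has $L^2(\pi)$ norm at most $8\sigma/\sqrt m$.

In the second term of \eqref{eq:D}, the coefficient of $q_j^A$ is at most $\gamma_j=\min\{\sigma,\sum_\ell p_{\ell j}\EE|\xi_\ell|\}$. Lemma~\ref{lem:var} gives $a^\top u\le\sqrt{m_0}\,\sigma$, so by Lemma~\ref{lem:l1},
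\[
\sum_j\gamma_j\le\min\big\{n\sigma,\ 34(m_0/m)\sqrt{m_0}\,\sigma\big\}\le34\,\kappa^{3/2}\sqrt m\,\sigma .
\]
Assumption~\ref{asp} gives $\kappa^{3/2}\le e^{3m/32}$. By Minkowski's inequality, the second term has $L^2(\pi)$ norm at most
\[
e^{-m/8}\sum_j\gamma_j\le34\sqrt m\,e^{-m/32}\sigma\le C\sigma/\sqrt m .
\]
This proves the first bound in \eqref{eq:norms}.

For the second bound, \eqref{eq:switch} gives
\[
\|V_\ell P_A\|\le\EE\Big|\sum_jf_{\ell j}(X_j^A-1)\Big|+\sum_j|f_{\ell j}|\,q_j^A .
\]
Here $\sum_j|f_{\ell j}|\le\EE|\xi_\ell|\le\sigma_\ell$ and $\sum_jf_{\ell j}^2/u_j\le p_{\ell0}\sigma_\ell^2$. By Lemma~\ref{lem:switch}, the $L^2(\pi)$ norm of the right side is at most $(8/\sqrt m+e^{-m/8})\sigma_\ell$.

\subsection*{Step III: The estimator}

Each customer lies in $B$ with probability $1/4$. Therefore
\[
VP=Q([L])+4\,\EE_\pi\big[D(A,B)\,P_{A'\cup B'}\big].
\]
Since $T$ is a function of $W$, we have $\langle Q([L])\rangle=T$. By \eqref{eq:repr} and \eqref{eq:norms},
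\[
\EE|E_a-T|\le4\,\EE_\pi\|D(A,B)\|\le C\sigma/\sqrt m .
\]

\subsection*{Step IV: The variance estimator}

Expanding the square gives
\[
V^2P=P\sum_{\ell\ne k}U_\ell U_k+2P\sum_{\ell\ne k}U_\ell G_\ell U_k+P\sum_{\ell\ne k}U_\ell G_\ell U_kG_k+P\sum_\ell V_\ell^2 .
\]
For $\ell\ne k$, the events $\{\ell\in B,\,k\in A'\cup B'\}$ and $\{\ell\in B,\,k\in B'\}$ have probabilities $1/8$ and $1/16$. For $\ell=k$ they are empty. So the last three terms equal, respectively,
\[
16\,\EE_\pi[D(A,B)\,Q(A'\cup B')],\qquad 16\,\EE_\pi[D(A,B)\,D(A',B')],\qquad \sum_\ell\EE_\pi[(V_\ell P_A)(V_\ell P_{A'})P_{B\cup B'}].
\]
By submultiplicativity, the Cauchy--Schwarz inequality and \eqref{eq:norms}, their norms sum to at most $C\sigma^2/\sqrt m$. The first term of the expansion is $\EE[(T^2-\sum_\ell\xi_\ell^2)x^W]$. Hence \eqref{eq:repr} yields
\[
\hat\sigma^2(a)-\sigma^2=(E_a-T)(E_a+T)+\EE\Big[\sum_\ell\xi_\ell^2-\sigma^2\,\Big|\,W\Big]+\rho,\qquad \EE|\rho|\le C\sigma^2/\sqrt m .
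\]
By Step III and the Cauchy--Schwarz inequality,
\[
\EE|(E_a-T)(E_a+T)|^{1/2}\le\big(\EE|E_a-T|\cdot\EE|E_a+T|\big)^{1/2}\le C\sigma m^{-1/4}.
\]
By Lemma~\ref{lem:pot}, $\EE|\sum_\ell\xi_\ell^2-\sigma^2|\le(\sum_\ell\EE\xi_\ell^4)^{1/2}\le\eta\sigma^2$. The square root is subadditive and concave, and $m^{-1/2}\le\eta$. So $\EE|\hat\sigma^2(a)-\sigma^2|^{1/2}\le C\eta^{1/2}\sigma$. \qed

\section{Proof of Theorem~\ref{thm:valid}}\label{ec:valid}

Here $a=a(R^*)$, so that $\sigma=\sigma_*$, $\eta=\eta_*$ and $a^\top u=1$. We may assume $\eta\le1/8$, since otherwise the claims hold for a large $C$. Lemma~\ref{lem:pot} gives $\sigma\le\eta$.

\subsection*{Step I: A common noise term}

Fix $t>0$ and let $b_j=|a_j(t)-a_j|$. All entries of $a(t)-a$ have the same sign, so $a(t)-a=\pm b$ and $b^\top u=\sigma|d(t)|$.

Put $y=R^*/t$. If $y\ge1$ then $a(t)\ge ya$, and if $y\le1$ then $a(t)\le ya$. In both cases $|y-1|\le|\psi(t)-1|=\sigma|d(t)|$. Also $b_j\le|y-1|\,r_j/R^*\le|y-1|(1+a_j)$. By the definition of $\eta$,
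\[
\frac{1+a_j}{m_j}\le\frac1m+\Big(\eta-\frac1{\sqrt m}\Big)\sigma\le\eta^2 .
\]
Combining these facts with the upper bound in Lemma~\ref{lem:var}, we get
\begin{equation}\label{eq:local}
\max_j\frac{b_j}{m_j}\le\eta^2\sigma|d(t)|,\qquad \sigma(b)\le\Big(\eta^2+\frac1m\Big)^{1/2}\sigma|d(t)|\le\sqrt2\,\eta\sigma|d(t)| .
\end{equation}
Theorem~\ref{thm:exp} applied to $b$ gives $\EE|b^\top(\hat u-u)|\le C\sigma(b)$. Applying it also to $a$, we obtain
\begin{equation}\label{eq:lin}
\frac{\hat\psi(t)-1}{\sigma}=d(t)+\frac T\sigma+\rho(t),\qquad \EE|\rho(t)|\le C\eta\,(1+|d(t)|).
\end{equation}

\subsection*{Step II: The standard error}

Let $M=\eta^{-1/3}$. Since $\sigma M<1$, there are thresholds $t_+<R^*<t_-$ with $d(t_\pm)=\pm M$. By \eqref{eq:lin} and Markov's inequality, $\hat\psi(t_+)>1>\hat\psi(t_-)$ with probability at least $1-C/M$. On this event $W\ne0$ and $t_+<\hat R<t_-$, so Lemma~\ref{lem:mono} gives
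\[
\hat\sigma(a(t_-))\le\hat s\le\hat\sigma(a(t_+)).
\]
By \eqref{eq:local}, $|\sigma(a(t_\pm))/\sigma-1|\le\sqrt2\,\eta^{2/3}\le1/2$ and $\eta(a(t_\pm))\le4\eta$. Theorem~\ref{thm:exp} and Markov's inequality give
\[
\PP\left\{\left|\frac{\hat\sigma^2(a(t_\pm))}{\sigma^2(a(t_\pm))}-1\right|>\eta^{1/3}\right\}\le\frac{C\eta^{1/2}}{\eta^{1/6}}=C\eta^{1/3}.
\]
Therefore
\begin{equation}\label{eq:se}
\PP\big(|\hat s/\sigma-1|>C\eta^{1/3}\big)\le C\eta^{1/3}.
\end{equation}

\subsection*{Step III: Normal approximation}

The $\xi_\ell$ are independent and $\sum_\ell\EE|\xi_\ell|^3\le\eta\sigma^3$. By the Berry--Esseen theorem, the distribution function of $T/\sigma$ is uniformly within $C\eta$ of $\Phi$. By \eqref{eq:lin},
\[
\{\hat\psi(t)<1+z\hat s\}=\big\{T/\sigma<z-d(t)+z(\hat s/\sigma-1)-\rho(t)\big\}.
\]
If $|d(t)|\le M$, then $\PP(|\rho(t)|>\eta^{1/3})\le C\eta^{1/3}$. Together with \eqref{eq:se} and the Lipschitz continuity of $\Phi$, this proves \eqref{eq:master} for such $t$.

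If $d(t)>M$, then $t<t_+$. By monotonicity, both terms in \eqref{eq:master} are then at most $\Phi(z-M)+C(1+|z|)\eta^{1/3}$, and $\Phi(z-M)\le(1+|z|)/M$ by Markov's inequality. The case $d(t)<-M$ follows in the same way by taking complements. This proves \eqref{eq:master}.

Since $\hat\psi(r_k)$ is nondecreasing in $k$, we have $\{\hat K(z)\ge k\}=\{\hat\psi(r_k)<1+z\hat s\}$. Hence
\begin{equation}\label{eq:law}
\big|\PP\{\hat K(z)\ge k\}-\Phi(z-d_k)\big|\le C(1+|z|)\eta^{1/3}\qquad(k\in[n]).
\end{equation}
As $d_{K^*}<0$, this gives $\PP(\hat K_U<K^*)\le(\alpha+\varepsilon_\alpha)/2$. If $K^*<n$, then $d_{K^*+1}\ge0$ gives $\PP(\hat K_L>K^*)\le(\alpha+\varepsilon_\alpha)/2$. If $K^*=n$, this probability is zero. A true null is rejected only when the interval misses $K^*$, so part~1 follows. Part~2 is \eqref{eq:master} with $t=R^*$ and $z=\pm z_{\alpha/2}$. \qed

\section{Proof of Theorem~\ref{thm:power}}\label{ec:power}

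We keep the notation of Section~\ref{ec:valid}. The test rejects when $\hat K_L\ge k_-+1$ and $\hat K_U<k_+$. Since $d_{k_-+1}<0\le d_{k_+}$, part~1 follows from \eqref{eq:law}. The two equalities in part~2 also follow from \eqref{eq:law}. It remains to prove local validity and the two inequalities.

\subsection*{Step I: The local alternatives}

Fix $\tau$, on which the implied constants may depend. Since $|\xi_\ell|\le\eta\sigma$, the likelihood ratio $\Lambda=d\PP_\tau/d\PP$ satisfies
\begin{equation}\label{eq:lan}
\log\Lambda=\frac{\tau T}\sigma-\sum_\ell\log\EE e^{\tau\xi_\ell/\sigma}=\frac{\tau T}{\sigma}-\frac{\tau^2}2+O(\eta).
\end{equation}
Under $\PP$ we have $T/\sigma\Rightarrow\cN$. By Le Cam's first and third lemmas \citep[Chapter~6]{vdv}, $\PP_\tau$ is contiguous to $\PP$, and $T/\sigma\Rightarrow\cN+\tau$ under $\PP_\tau$.

Let $\psi_\tau$ be the function $\psi$ for the perturbed scores. As $0\le h_j\le\eta\sigma$,
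\[
\psi_\tau(t)-\psi(t)=\{1+O(\eta)\}\,\frac\tau\sigma\sum_ja_j(t)u_jh_j,\qquad
\Big|\sum_ja_j(t)u_jh_j-\sigma^2\Big|\le\eta\sigma\,b^\top u=\eta\sigma^2|d(t)| .
\]
Thus, uniformly in $t>0$,
\begin{equation}\label{eq:shift}
\frac{\psi_\tau(t)-1}\sigma=d(t)+\tau+O\big(\eta(1+|d(t)|)\big).
\end{equation}

\subsection*{Step II: Local validity}

Let $t$ be the optimal revenue for the perturbed scores. Then $\psi_\tau(t)=1$, so $d(t)\to-\tau$ by \eqref{eq:shift}. By \eqref{eq:lin}, \eqref{eq:se} and contiguity, under $\PP_\tau$ we have $(\hat\psi(t)-1)/\sigma\Rightarrow\cN$ and $\hat s/\sigma\to1$ in probability.

Recall that $r_k>t$ exactly when $k\le K^*_\tau$. So $\hat K(-z_\alpha)>K^*_\tau$ implies $\hat\psi(t)<1-z_\alpha\hat s$, and $\hat K(z_\alpha)<K^*_\tau$ implies $\hat\psi(t)\ge1+z_\alpha\hat s$. Each of these two events has $\PP_\tau$-probability tending to $\alpha$.

\subsection*{Step III: The envelope}

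Take any sequence of indices $k\le K^*$ and let $\mathcal A=\{\tilde K_L\ge k\}$. By passing to subsequences, we may assume that $|d_k|\to d\in[0,\infty]$. There is nothing to prove if $d=\infty$.

Otherwise fix $\tau>d$. By \eqref{eq:shift}, eventually $\psi_\tau(r_k)>1$ and hence $K^*_\tau<k$. Local validity gives $\limsup\PP_\tau(\mathcal A)\le\alpha$. Choose $\gamma>0$ so that $\gamma e^{\tau\cN-\tau^2/2}<1$ exactly when $\cN<\tau-z_\alpha$. By \eqref{eq:lan},
\[
\PP(\mathcal A)-\gamma\PP_\tau(\mathcal A)\le\EE(1-\gamma\Lambda)_+\longrightarrow\EE\big(1-\gamma e^{\tau\cN-\tau^2/2}\big)_+=\Phi(\tau-z_\alpha)-\gamma\alpha .
\]
So $\limsup\PP(\mathcal A)\le\Phi(\tau-z_\alpha)$, and we let $\tau\downarrow d$.

For $k>K^*$, take $\mathcal A=\{\tilde K_U<k\}$ and $\tau<-d$. Then eventually $K^*_\tau\ge k$, and the same computation applies with $|\tau|$ in place of $\tau$.

Finally, a test of $\cK_0=\{1,\dots,k-1\}$ defines the lower bound that equals $k$ on rejection and $1$ otherwise. A test of $\cK_0=\{k,\dots,n\}$ defines the upper bound that equals $k-1$ on rejection and $n$ otherwise. These bounds fail exactly when the test makes a Type I error. This gives the claim on monotone properties. \qed

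\section{Proof of Corollary~\ref{cor:spectral}}\label{ec:cor}

For $j\in S_\ell\cup\{0\}$ we have $1/(\kt s_\ell)\le p_{\ell j}\le\kt/s_\ell$. The diagonal entries of the Laplacian satisfy
\[
\frac{\lam L}2\le\frac{n\lam L}{n+1}\le L\,\mathbf L_{jj}=\sum_{\ell:\,j\in S_\ell\cup\{0\}}\frac{s_\ell-1}{s_\ell^2}\le\bar\lambda L .
\]
Since $s_\ell\ge2$, it follows that $m\ge\lam L/(2\kt)$ and $m_0\le2\kt\bar\lambda L$. So $\kappa\le\min\{n,4\kt^2\kE\}$. This minimum is at least $2$, and Assumption~\ref{asp} follows. Also $\EE W_j\ge m/\kt$, so \eqref{eq:eta} gives $\eta_*^2\le4\kt/m\le8\kt^2/(\lam L)$. Theorem~\ref{thm:valid} now gives the coverage bound.

For the power claim, take any nonzero $a\ge0$. View $h$ as a vector in $\RR^{n+1}$ with $h_0=0$, and let $\bar h$ be the average of its entries. Then
\[
\sigma^2(a)=\sum_\ell\sum_{0\le i<j\le n}p_{\ell i}p_{\ell j}(h_i-h_j)^2\ge\kt^{-2}\lam L\,\|h-\bar h\mathbf 1\|_2^2 .
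\]
We also have $\sigma^2(a)=v^\top(h-\bar h\mathbf 1)$ for $v=(-a^\top u,\,a\circ u)$. Hence $\sigma(a)\le\kt\|v\|_2/\sqrt{\lam L}$.

Suppose that $|d_k|$ is bounded along a subsequence, with $k\in\{k_-+1,k_+\}$. Then $\psi(r_k)\to1$, and $\sigma(a(r_k))/\sigma_*\to1$ by \eqref{eq:local}. The bound above gives $\sigma_*\sqrt{\lam L}=O\big((1+\|a(r_k)\|_2^2)^{1/2}\big)$. Therefore
\[
\delta\sqrt{\lam L}\le\frac{|d_k|\,\sigma_*\sqrt{\lam L}}{(1+\|a(r_k)\|_2^2)^{1/2}}=O(1)
\]
along that subsequence. So $\delta\sqrt{\lam L}\to\infty$ forces $|d_k|\to\infty$ for both indices, and Theorem~\ref{thm:power}(1) applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ec:lower}

For this design, $L\mathbf L$ is $L_0/4$ times the Laplacian of a star, whose distinct eigenvalues are $0$, $1$ and $n+1$. This gives the stated values of $\lam L$ and $\kE$.

Let $\nu=L_0+1$ and $y_i=(\nu+i)/(3\nu)\in[1/3,2/3]$ for $0\le i\le\nu$. Let $\Pi_0$ put mass $2^{1-\nu}\binom\nu i$ on the score $1/y_i-1\in[1/2,2]$ for each even $i$. Let $\Pi_1$ do the same for each odd $i$. Both are probability distributions.

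The probability of any given outcome of the $L_0$ offers of a product is a polynomial of degree at most $L_0$ in its no-purchase probability. A finite difference of order $\nu$ annihilates such polynomials. Hence the data for one product have the same marginal law under $\Pi_0$ and $\Pi_1$. On the other hand, the means $\mu_0$ and $\mu_1$ of the two distributions differ by
\begin{align*}
g=\mu_0-\mu_1&=2^{1-\nu}\sum_{i=0}^\nu(-1)^i\binom\nu i\frac{3\nu}{\nu+i}
=2^{1-\nu}\,3\nu\int_0^1y^{\nu-1}(1-y)^\nu\,dy\\
&=6\cdot2^{-\nu}\binom{2\nu}{\nu}^{-1}\ge6\cdot8^{-\nu}\ge\tfrac34\,n^{-0.416}.
\end{align*}

Put $\mu=(\mu_0+\mu_1)/2\in[1/2,2]$, and take
\[
r_1=\dots=r_{n-1}=1+\frac1{(n-1)\mu},\qquad r_n=1,\qquad u_n=1 .
\]
Then $\psi(r_n)=\bar u/\mu$, where $\bar u$ is the average of $u_1,\dots,u_{n-1}$. Draw these scores independently from $\Pi_0$, or independently from $\Pi_1$. The data have the same marginal law in the two cases.

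Since $g\sqrt n\to\infty$, Chebyshev's inequality shows that $\bar u\ge\mu$ with probability tending to one in the first case. Then $\mathrm H_0$ holds, so the marginal rejection probability is at most $\alpha+o(1)$. In the second case, $\bar u\le\mu-g/4$ with probability tending to one. Hence some $u\in[1/2,2]^n$ with $\bar u\le\mu-g/4$ has rejection probability at most $\alpha+o(1)$.

For this $u$ we have $1-\psi(r_n)\ge g/8$, so $n\in S^*$. The vector $a=a(R^*)$ satisfies $a^\top u=1$ and $a_1=\dots=a_{n-1}\ge a_n$, so $\max_ja_j\le2/(n-1)$. The matrix $H$ is diagonal, and
\[
\sigma_*^2=\sum_j\frac{a_j^2u_j(1+u_j)^2}{L_0}\le\frac{18}{(n-1)L_0}.
\]
Thus $|d_n|\ge(g/8)\sqrt{(n-1)L_0/18}\ge n^{0.084}/C$, which exceeds $n^{1/12}$ for large $n$. Finally $m\ge L_0/3$ and $\EE W_j\ge L_0/3$, so $\eta_*\to0$ by \eqref{eq:eta}. \qed

\section{Proof of Proposition~\ref{prop:comp}}\label{ec:comp}

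Given $0\le w\le W$, put $w_0=L-\sum_jw_j$. Form the $L\times L$ zero-one matrix with one row for each customer and $w_j$ columns for each $j\in[n]_+$, whose entries are $\II\{j\in S_\ell\cup\{0\}\}$. Its permanent is $Z(w)\prod_{j\in[n]_+}w_j!$.

By \citet{jsv}, the permanent of a zero-one matrix can be approximated within relative error $\epsilon$, with failure probability $\epsilon'$, in time polynomial in its size, $1/\epsilon$ and $\log(1/\epsilon')$. Approximate the $O(n^2)$ counts in \eqref{eq:est} within relative error $L^{-2}$, with total failure probability at most $1/L\le\eta_*^2$. Run Algorithm~\ref{alg} on the results, replacing a negative variance estimate by zero. We mark the approximate quantities by a prime.

Outside the failure event, Lemma~\ref{lem:mono} gives, for all $a\ge0$,
\[
|a^\top(\hat u'-\hat u)|\le CL^{-2}\,a^\top\hat u,\qquad |a^\top(\hat\Sigma'-\hat\Sigma)a|\le CL^{-2}(a^\top\hat u)^2 .
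\]
As before we may assume $\sigma_*\le\eta_*\le1/8$. Lemma~\ref{lem:var} gives $\sigma_*^2\ge1/L$, so $L^{-2}\le\eta_*\sigma_*^2$. By \eqref{eq:bias}, $\EE\hat\psi(t)\le\psi(t)\le1+|d(t)|$. Hence \eqref{eq:lin} holds for $\hat\psi'$, with the expectation restricted to the complement of the failure event.

At the approximate root $\hat R'$ we have $\hat\psi(\hat R')\le C$, so $|(\hat s')^2-\hat\sigma^2(a(\hat R'))|\le C\eta_*\sigma_*^2$. Step II of Section~\ref{ec:valid} then gives \eqref{eq:se} for $\hat s'$. The remaining arguments for both theorems use only \eqref{eq:lin}, \eqref{eq:se} and the monotonicity of $\hat\psi'$. \qed

\section{Proof of Technical Lemmas}\label{ec:lemmas}

\subsection{Proof of Lemma~\ref{lem:mono}}

The upper bound is immediate. For the lower bound, let $v=W-e_i-e_j$. We may assume $Z(v)>0$, and must show that
\[
Z(v+e_i)Z(v+e_j)\ge Z(v)Z(v+e_i+e_j).
\]
A polynomial is \emph{stable} if it has no zero in the region where all variables have positive imaginary part. The polynomial $F=\prod_\ell(1+\sum_{k\in S_\ell}x_k)$ is stable. A partial derivative of a stable polynomial is stable or identically zero \citep[Lemma~2.4]{wagner}. So $g=\partial^vF$ is stable, since $g(0)=v!\,Z(v)>0$, where $v!=\prod_kv_k!$.

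In the region above, $\partial_ig/g=\sum_\zeta(x_i-\zeta)^{-1}$, where $\zeta$ runs over the zeros of $g$ as a polynomial in $x_i$. These zeros have nonpositive imaginary part, so $\operatorname{Im}(\partial_ig/g)\le0$. By continuity this also holds at $x=\sqrt{-1}\,\epsilon e_j$ for small $\epsilon>0$. Since $g$ has real coefficients, dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\partial_j(\partial_ig/g)(0)\le0$. That is,
\[
(v+e_i)!\,(v+e_j)!\;Z(v+e_i)Z(v+e_j)\ge v!\,(v+e_i+e_j)!\;Z(v)Z(v+e_i+e_j).
\]
The claim follows because $v!\,(v+e_i+e_j)!\ge(v+e_i)!\,(v+e_j)!$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Assume $a\ne0$. We have $\sigma^2=\sum_{j\in[n]_+}\sum_\ell f_{\ell j}^2/p_{\ell j}$, omitting the terms with $p_{\ell j}=0$. For each $j$, the Cauchy--Schwarz inequality bounds the inner sum below by $(\sum_\ell f_{\ell j})^2/\sum_\ell p_{\ell j}$. With \eqref{eq:flow}, this is the lower bound.

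For the upper bound, put $\beta_\ell=\sum_{j\in S_\ell}a_ju_j/m_j$. Then $\beta_\ell\le a^\top u/m$ and $\sum_\ell p_{\ell0}\beta_\ell=a^\top u$. Let $\zeta_\ell$ equal $a_j/m_j$ when $Y_\ell=j\ne0$, and $-\beta_\ell$ when $Y_\ell=0$. Then $\EE\zeta_\ell=0$, and
\[
\sum_\ell\EE[\zeta_\ell\xi_\ell]=\sum_\ell\EE[\zeta_\ell h_{Y_\ell}]=\sum_ja_ju_jh_j=\sigma^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\sigma^2\le\sum_\ell\EE\zeta_\ell^2=\sum_j\frac{a_j^2u_j}{m_j}+\sum_\ell p_{\ell0}\beta_\ell^2\le\sum_j\frac{a_j^2u_j}{m_j}+\frac{(a^\top u)^2}m .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}

The matrix $H$ is positive definite with nonpositive off-diagonal entries. Such a matrix has an entrywise nonnegative inverse, so $h\ge0$.

Fix $\ell$ and let $b_j=p_{\ell0}\II\{j\in S_\ell\}$, so that $b\circ u=p_\ell$. Lemma~\ref{lem:var} gives
\[
\sigma^2(b)\le\frac{p_{\ell0}(1-p_{\ell0})+(1-p_{\ell0})^2}m\le\frac1m.
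\]
Hence $c_\ell=(b\circ u)^\top H^{-1}(a\circ u)\le\sigma(b)\sigma\le\sigma/\sqrt m$. The middle identity in \eqref{eq:flow} can be rearranged as
\[
h_j=\frac{a_j}{m_j}+\frac1{m_j}\sum_{\ell:\,j\in S_\ell}p_{\ell0}c_\ell ,
\]
which shows that $h_j\le\eta\sigma$. Both $h_{Y_\ell}$ and $c_\ell$ lie in $[0,\eta\sigma]$, so $|\xi_\ell|\le\eta\sigma$. Finally, $\sigma^2=\sum_ja_ju_jh_j\le\eta\sigma\,a^\top u$. \qed

\subsection{Proof of Lemma~\ref{lem:l1}}

Order the customers so that $c_1\ge\dots\ge c_L\ge0$. For $s\in[L]$, let $J_s=\{j\in[n]:h_j>c_s\}$ and define
\[
\phi_j(s)=\sum_{\ell>s}f_{\ell j}\quad(j\in J_s),\qquad \phi_j(s)=-\sum_{\ell\le s}f_{\ell j}\quad(j\in[n]_+\setminus J_s).
\]
In the first sum every $f_{\ell j}$ is nonnegative, and in the second every $f_{\ell j}$ is nonpositive. So $\phi_j(s)\ge0$. By \eqref{eq:flow},
\begin{equation}\label{eq:cut}
\sum_{j\in[n]_+}\phi_j(s)=\sum_{j\in J_s}\sum_\ell f_{\ell j}-\sum_{\ell\le s}\sum_{j\in[n]_+}f_{\ell j}=\sum_{j\in J_s}a_ju_j\le a^\top u .
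\end{equation}

For each integer $1\le i\le4m_0/m$, call the first index $s$ with $\sum_{\ell\le s}p_{\ell0}\ge im/4$ a \emph{cut point}. The cut points split $[L]$ into consecutive blocks, each of total weight $\sum p_{\ell0}$ at most $m/4+1\le m/2$.

Fix $j\in[n]$. The sum $\sum_{\ell\le s,\,j\in S_\ell}p_{\ell0}$ rises from $0$ to $m_j$, and it rises by at most $m_j/2$ over each block. So it lies in $[m_j/4,3m_j/4]$ at some cut point $s$. Each side of $s$ then carries at least a quarter of the weight $m_j$.

Recall that $f_{\ell j}=u_jp_{\ell0}(h_j-c_\ell)$ when $j\in S_\ell$. If $j\in J_s$, then since $(h_j-c_\ell)_+$ is nondecreasing in $\ell$, we get $\sum_\ell(f_{\ell j})_+\le4\phi_j(s)$. If $j\notin J_s$, then since $(h_j-c_\ell)_-$ is nonincreasing in $\ell$, we get $\sum_\ell(f_{\ell j})_-\le4\phi_j(s)$. As $\sum_\ell f_{\ell j}\ge0$, the second inequality holds in both cases.

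There are at most $4m_0/m$ cut points. Summing over $j$ and using \eqref{eq:cut} at each of them gives
\[
\sum_{j\in[n]}\sum_\ell(f_{\ell j})_-\le16\,(m_0/m)\,a^\top u .
\]
Also $\sum_\ell(f_{\ell0})_-=a^\top u$. Since the $\xi_\ell$ are centered,
\[
\sum_\ell\EE|\xi_\ell|=2\sum_{j\in[n]_+}\sum_\ell(f_{\ell j})_-\le34\,(m_0/m)\,a^\top u ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:switch}}

We drop the superscript $A$, and all customers below belong to $A$. Let $N_j^{-\ell}$ and $N_j^{-\ell k}$ be the count $N_j$ with the indicated customers removed.

For $j\in S_\ell$ we have $p_{\ell j}=u_jp_{\ell0}$. Conditioning on the other customers gives
\[
\EE\left[\frac{\II\{Y_\ell=j\}}{u_j(N_j+1)}\,x^W\right]=x_j\,\EE\left[\frac{\II\{Y_\ell=0\}}{N_j^{-\ell}+1}\,x^W\right].
\]
On $\{Y_\ell=0\}$ we have $N_j^{-\ell}+1=N_j$. Summing over the customers who see $j$ yields $\EE[X_jx^W]=x_j\EE[\II\{N_j\ge1\}x^W]$, which is \eqref{eq:switch}. In particular $\EE X_j=1-q_j$.

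Put $\omega_j=1/(N_j+1)$, so that $q_j\le\EE\omega_j$. The same switch, applied to two distinct customers and to the diagonal terms, gives
\[
\EE[X_iX_j]=\EE\,\Gamma_{ij}+\frac{\II\{i=j\}}{u_j}\,\EE\left[\frac{\II\{N_j\ge1\}}{\max(N_j,1)}\right],\qquad
\Gamma_{ij}=\sum_{\substack{\ell\ne k\\ i\in S_\ell,\ j\in S_k}}\frac{\II\{Y_\ell=Y_k=0\}}{(N_i^{-\ell k}+1)(N_j^{-\ell k}+1)}.
\]
The last expectation in the first formula is at most $2\EE\omega_j$. We claim that $|\Gamma_{ij}-1|\le6(\omega_i+\omega_j)$.

If $N_iN_j=0$, then $\Gamma_{ij}=0$ and the claim holds. Otherwise the sum has between $N_i(N_j-1)$ and $N_iN_j$ nonzero terms. In each of them $\max(N_i-1,1)\le N_i^{-\ell k}+1\le N_i$, and likewise for $j$. Since $N_i/\max(N_i-1,1)\le\min\{2,1+3\omega_i\}$, we obtain
\[
1-2\omega_j\le1-1/N_j\le\Gamma_{ij}\le1+6\omega_i+3\omega_j ,
\]
which proves the claim. As $\EE[(X_i-1)(X_j-1)]=\EE[X_iX_j]-1+q_i+q_j$, it follows that
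\begin{equation}\label{eq:cov}
\big|\EE[(X_i-1)(X_j-1)]\big|\le7(\EE\omega_i+\EE\omega_j)+\frac{2\,\II\{i=j\}}{u_j}\,\EE\omega_j .
\end{equation}

Jointly over the partition and the data, $N_j^A$ is a sum of independent Bernoulli variables with mean $m_j/4$. So $\EE_\pi\EE\,y^{N_j^A}\le e^{-(1-y)m/4}$ for $0\le y\le1$. Taking $y=0$ gives $\EE_\pi(q_j^A)^2\le\EE_\pi q_j^A\le e^{-m/4}$. Integrating over $y$ gives $\EE_\pi\EE\omega_j\le4/m$. Inserting this in \eqref{eq:cov}, multiplying by $|b_ib_j|$ and summing over $i$ and $j$ proves \eqref{eq:second}. \qed

\end{document}
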